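\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\FF}{\mathbb F_0^1L^B}
\newcommand{\DD}{\mathbb D}
\newcommand{\rto}{\overset{r}{\rightharpoonup}}

\begin{document}

\title{A short proof of reiterated periodic homogenization for convex
integral functionals with Orlicz growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fotso Tachago, Nnang and Zappale proved that the minimizers of convex
functionals with Orlicz growth and two periodic microscales converge, in the
reiterated two-scale sense, to the minimizer of a limit problem. We give a
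short proof under the same hypotheses. One inequality between measures yields
compactness and lower semicontinuity together, and one identity for moving
averages yields both correctors. No result of homogenization theory is assumed.
\end{abstract}

\noindent{\it Keywords: reiterated two-scale convergence, Orlicz-Sobolev
spaces, convex conjugate, Steklov average.}\\
{\bf 35B27, 46E30, 49J45}

\section{Introduction}

Two-scale convergence is due to Nguetseng \cite{Ng} and Allaire \cite{Al}.
Allaire and Briane \cite{AB} adapted it to several microscales, and Fotso
Tachago and Nnang \cite{FN} to Orlicz-Sobolev spaces. The two extensions were
combined by Fotso Tachago, Nnang and Zappale \cite{FNZ}. The purpose of this
paper is to give a simpler, self-contained proof of their main theorem.

The theorem describes the limit, as $\e\to0^+$, of the solutions of
\begin{equation}\label{P}
\min\big\{F_\e(v):v\in W_0^1L^B(\Omega)\big\},\qquad
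F_\e(v)=\int_\Omega f\Big(\frac x\e,\frac x{\e^2},Dv(x)\Big)dx .
\end{equation}
Here $\Omega\subset\R^N$ is any bounded open set, and $B$ is an N-function such
that $B$ and its conjugate $\widetilde B$ satisfy the $\triangle_2$ condition.
The unknowns take values in $\R^n$, $n\ge1$, which we omit from the notation.
The assumptions on $f:\R^N_y\times\R^N_z\times\R^{nN}\to[0,+\infty)$ are:
\begin{itemize}
\item[$(H_1)$] $f(\cdot,z,\lambda)$ is measurable for every $(z,\lambda)$, and,
for each $\lambda$, $f(y,\cdot,\lambda)$ is continuous for a.e.\ $y$;
\item[$(H_2)$] for a.e.\ $y$ and every $z$, the function $f(y,z,\cdot)$ is
strictly convex;
\item[$(H_3)$] $f$ is $\mathbb Z^N$-periodic in $y$ and in $z$;
\item[$(H_4)$] $c_1B(|\lambda|)\le f(y,z,\lambda)\le c_2(1+B(|\lambda|))$ for
a.e.\ $y$ and every $(z,\lambda)$, with constants $c_1,c_2>0$.
\end{itemize}

For power growth, such problems are treated in \cite{AB,FZ,Ba}. Later work in
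the Orlicz setting includes the $\Gamma$-convergence theorem of \cite{FGNZ1},
which builds on the compactness results of \cite{FNZ}, and the reiterated
$\Sigma$-convergence of \cite{DFNT}. For one microscale there are also
approaches by unfolding \cite{FGNZ2} and by Young measures \cite{FNTZ}.

To state the limit problem, let $Y=Z=(-\frac12,\frac12)^N$ and
$Q=\Omega\times Y\times Z$, and let $W^1_\#L^B$ denote the Orlicz-Sobolev space
of periodic functions with mean zero. Let $\FF$ be the space of triples
\[
v=(v_0,v_1,v_2)\in W_0^1L^B(\Omega)\times L^1\big(\Omega;W^1_\#L^B(Y)\big)
\times L^1\big(\Omega\times Y;W^1_\#L^B(Z)\big)
\]
for which the norm
$\|Dv_0\|_{B,\Omega}+\|D_yv_1\|_{B,\Omega\times Y}+\|D_zv_2\|_{B,Q}$ is finite.
For such $v$ put
\[
\DD v=Dv_0+D_yv_1+D_zv_2,\qquad F(v)=\int_Qf(y,z,\DD v)\,dx\,dy\,dz .
\]

\begin{theorem}[{\cite[Theorem 1.1]{FNZ}}]\label{main}
Assume $(H_1)$--$(H_4)$. Then \eqref{P} has a unique solution $u_\e$ for every
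$\e>0$, and $F$ has a unique minimizer $u=(u_0,u_1,u_2)$ in $\FF$. As $\e\to0$,
\begin{itemize}
\item[(a)] $u_\e\rightharpoonup u_0$ weakly in $W_0^1L^B(\Omega)$;
\item[(b)] $Du_\e$ converges to $\DD u$ weakly reiteratively two-scale in
$L^B(\Omega)^{nN}$, in the sense of Definition \ref{def}.
\end{itemize}
\end{theorem}

As in \cite{Al,FNZ}, we match a lower bound for the energy with an upper bound
given by oscillating test functions. The upper bound is the usual one. The
simplification lies in the two steps that carry the difficulty.

\emph{Compactness and lower semicontinuity.} In \cite{FNZ} compactness comes
from Orlicz duality. Semicontinuity is proved separately, by mollifying $f$,
approximating the limit field, and passing to the limit in three parameters.
For power growth, \cite{Ba} uses multiscale Young measures, with a truncation
and a continuous extension of the integrand. In Proposition \ref{compact} both
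properties are read off from a single inequality between measures, and neither
$f$ nor the limit field is regularized. The ingredients are known. Two-scale
limits of measures come from \cite{Am,FF}, and a measure-theoretic proof of
two-scale compactness in $L^1$ is given in \cite{BF}. Convex duality is a
familiar tool in two-scale convergence \cite{Zh,Vi2}, and the use of countably
many affine minorants is classical \cite[Section 2.6]{AFP}.

\emph{The form of the limit of the gradients.} In \cite{FNZ} one embeds $L^B$
in some $L^p$, quotes the multiscale compactness theorem in $W^{1,p}$, and then
recovers the Orlicz integrability of the correctors. That theorem is also
quoted in \cite{Ba}. Its usual proofs characterize gradients as the fields that
are orthogonal to divergence-free fields, or that are curl-free (see the
discussion after \cite[Theorem 3.8]{Ba}). Proposition \ref{grad} needs no such
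characterization. The correctors are obtained, directly in $L^B$, from
$(u_\e-A_\delta u_\e)/\delta$ with $\delta=\e$ and $\delta=\e^2$, where
$A_\delta$ is the moving (Steklov) average over a cube of side $\delta$.
Constructing correctors as limits of explicit sequences is an idea of
\cite{CDG,Vi1}, and Steklov averages are standard in error estimates for
homogenization \cite{ZP}. Their advantage here over the lattice-based operators
of \cite{CDG} is that they commute with $D$, so one integration by parts
suffices.

Section \ref{prelim} fixes the notation and proves these two propositions.
Section \ref{hom} contains the upper bound and the proof of Theorem \ref{main}.

\section{Notation and Preliminaries}\label{prelim}

All functions of $y$ and $z$ are periodic, so we regard these variables as
points of the torus $\R^N/\mathbb Z^N$. Thus
$\overline Q=\overline\Omega\times Y\times Z$ is a compact metric space, and
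$\mathcal D(Q)$ consists of the smooth functions that are periodic in $(y,z)$
and vanish for $x$ outside a compact subset of $\Omega$. Distributional
derivatives on $Q$ are defined with these test functions, and likewise on
$\Omega\times Y$. We write $M_y$ and $M_z$ for integration over $Y$ and over
$Z$, and $\mathcal L$ for Lebesgue measure restricted to $Q$. Integrals with no
measure indicated are Lebesgue integrals. The symbol $O(\e)$ stands for a
function bounded uniformly by a constant times $\e$.

\subsection{Orlicz-Sobolev spaces}

An N-function is a convex function $B:[0,\infty)\to[0,\infty)$ that vanishes
only at $0$ and for which $B(t)/t$ tends to $0$ at $0$ and to $\infty$ at
$\infty$. Its conjugate is $\widetilde B(t)=\sup_{s\ge0}(st-B(s))$. The
$\triangle_2$ condition asks that $B(2t)/B(t)$ be bounded for large $t$. The
norm of $L^B(S)$ is $\|v\|_{B,S}=\inf\{k>0:\int_SB(|v|/k)\le1\}$.

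We use the following textbook facts \cite{Ad,Go,KR}. In them $S$ is one of
$\Omega$, $Y$, $Z$ or a product of these, and $B$ and $\widetilde B$ may be
interchanged.
\begin{itemize}
\item[(i)] $L^B(S)$ is separable, reflexive and continuously embedded in
$L^1(S)$. Moreover $\int_S|vw|\le2\|v\|_{B,S}\|w\|_{\widetilde B,S}$.
\item[(ii)] $\|v\|_{B,S}\le1+\int_SB(|v|)$, and $\int_SB(|v|)$ is bounded on
bounded subsets of $L^B(S)$.
\item[(iii)] Dominated convergence holds in the norm of $L^B(S)$, and
mollifications converge in this norm.
\item[(iv)] $W^1_0L^B(\Omega)$, the closure of $\mathcal D(\Omega)$ for the
norm $\|v\|_{B,\Omega}+\|Dv\|_{B,\Omega}$, is reflexive. On this space and on
$W^1_\#L^B$, the $L^B$ norm of the gradient is an equivalent norm.
\end{itemize}

\subsection{Oscillating functions and mean values}

For a function $g(x,y,z)$ we write $g^\e(x)=g(x,x/\e,x/\e^2)$. The next lemma
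is classical (cf.\ \cite{Al,AB,Va}).

\begin{lemma}\label{mean}
Let $g$ be bounded on $\overline Q$, measurable in $y$ and continuous in
$(x,z)$. Then $\int_\Omega g^\e\to\int_Qg$ as $\e\to0$.
\end{lemma}

\begin{proof}
The function $g$ belongs to $X=L^1(Y;\mathcal C(\overline\Omega\times Z))$,
where we allow complex values. For $\e\le1$, the cubes $\e(k+Y)$,
$k\in\mathbb Z^N$, that meet $\Omega$ have total volume at most
$C=(\operatorname{diam}\Omega+2)^N$. Hence $\int_\Omega|g^\e|\le C\|g\|_X$ for
all $g\in X$, and it suffices to prove the convergence on a set with dense span
in $X$. Since $\mathcal C(\overline Q)$ is dense in $X$, the Stone-Weierstrass
theorem allows us to take $g=a(x)e^{2\pi i(k\cdot y+l\cdot z)}$ with
$a\in\mathcal C(\overline\Omega)$ and $k,l\in\mathbb Z^N$. If $k=l=0$ the two
integrals are equal. Otherwise $|k/\e+l/\e^2|\to\infty$, and
$\int_\Omega g^\e\to0=\int_Qg$ by the Riemann-Lebesgue lemma.
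\end{proof}

We shall apply the lemma to functions built from $f$. For $y$ outside one null
set, $(H_2)$ and $(H_4)$ hold and $f(y,\cdot,\lambda)$ is continuous for all
rational $\lambda$. For these $y$, convexity and $(H_4)$ give
\begin{equation}\label{lip}
|f(y,z,\lambda)-f(y,z,\lambda')|\le c_2\big(1+B(R+1)\big)|\lambda-\lambda'|
\qquad\text{if }|\lambda|,|\lambda'|\le R,
\end{equation}
so $f(y,\cdot,\cdot)$ is continuous. Redefining $f$ on the null set changes
neither $F_\e$ nor $F$, so we assume that all this holds for every $y$.

\subsection{Reiterated two-scale limits in Orlicz spaces}

\begin{definition}[{\cite[Definition 2.1]{FNZ}}]\label{def}
A family $(w_\e)$ in $L^B(\Omega)^d$ converges \emph{weakly reiteratively
two-scale} to $w\in L^B(Q)^d$, written $w_\e\rto w$, if
\begin{equation}\label{conv}
\int_\Omega w_\e\varphi^\e\to\int_Qw\varphi
\end{equation}
for every $\varphi\in L^{\widetilde B}(\Omega;\mathcal C_{per}(Y\times Z))$.
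\end{definition}

\begin{proposition}\label{compact}
Let $f:\R^N\times\R^N\times\R^d\to[0,\infty)$ be convex in $\lambda$ and satisfy
$(H_1)$, $(H_3)$ and $(H_4)$; for instance, $f=B(|\lambda|)$. Every bounded
sequence $(w_\e)$ in $L^B(\Omega)^d$, with $\e\to0$, has a subsequence along
which $w_\e\rto w$ for some $w\in L^B(Q)^d$ and
\begin{equation}\label{lsc}
\int_Qf(y,z,w)\le\lim_{\e\to0}\int_\Omega f\Big(\frac x\e,\frac x{\e^2},w_\e\Big).
\end{equation}
\end{proposition}

\begin{proof}
Both $w_\e$ and $e_\e=f(x/\e,x/\e^2,w_\e)$ are bounded in $L^1(\Omega)$. By
weak$^*$ compactness in the dual of $\mathcal C(\overline Q)$, there are finite
measures $\nu$ (with values in $\R^d$) and $\mu\ge0$ on $\overline Q$ such that,
along a subsequence,
\[
\int_\Omega w_\e\varphi^\e\to\int\varphi\,d\nu,\qquad
\int_\Omega e_\e\varphi^\e\to\int\varphi\,d\mu
\qquad\text{for all }\varphi\in\mathcal C(\overline Q).
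\]
Let $\nu=w\mathcal L+\nu^s$ and $\mu=e\mathcal L+\mu^s$ be their Lebesgue
decompositions.

For $\xi\in\R^d$ put $f^*_\xi(y,z)=\sup_\lambda(\xi\cdot\lambda-f(y,z,\lambda))$.
By $(H_4)$ and the superlinearity of $B$, the supremum may be restricted to a
closed ball that depends only on $\xi$. So $f^*_\xi$ is bounded, measurable in
$y$ and continuous in $z$. Multiply the inequality
$e_\e\ge\xi\cdot w_\e-(f^*_\xi)^\e$ by $\varphi^\e$, where
$0\le\varphi\in\mathcal C(\overline Q)$, integrate, and apply Lemma \ref{mean}
to $f^*_\xi\varphi$. In the limit we obtain
\begin{equation}\label{key}
\mu\ge\xi\cdot\nu-f^*_\xi\,\mathcal L\qquad\text{for every }\xi\in\R^d .
\end{equation}

The singular part of \eqref{key} reads $\mu^s\ge\xi\cdot\nu^s$. Since $\mu^s$ is
finite and $\xi$ is arbitrary, $\nu^s=0$. The absolutely continuous part gives
\[
e\ge\sup_{\xi\in\mathbb Q^d}\big(\xi\cdot w-f^*_\xi\big)=f(y,z,w)
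\qquad\text{a.e.\ in }Q .
\]
The equality holds because a finite convex function equals its biconjugate;
rational $\xi$ suffice because $\xi\mapsto f^*_\xi(y,z)$ is finite and convex,
hence continuous. As $\int_Qe\le\mu(\overline Q)=\lim\int_\Omega e_\e$, we get
\eqref{lsc}, and then $w\in L^B(Q)^d$ by $(H_4)$.

Since $\nu=w\mathcal L$, \eqref{conv} holds for
$\varphi\in\mathcal C(\overline Q)$. These functions are dense in
$L^{\widetilde B}(\Omega;\mathcal C_{per}(Y\times Z))$, as one sees from (iii)
by approximating first with simple functions. By (i), both sides of
\eqref{conv} are bounded by a constant, independent of $\e$, times the norm of
$\varphi$ in that space. Hence $w_\e\rto w$.
\end{proof}

\begin{proposition}\label{grad}
Suppose that, along a sequence $\e\to0$, $u_\e\rightharpoonup u_0$ weakly in
$W_0^1L^B(\Omega)$ and $Du_\e\rto w$. Then there are $u_1,u_2$ such that
$u=(u_0,u_1,u_2)\in\FF$ and $w=\DD u$.
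\end{proposition}

\begin{proof}
We treat one component at a time, so let $n=1$. Extended by zero, $u_\e$ belongs
to $W^{1,1}(\R^N)$. The average
\[
A_\delta v(x)=\int_Yv(x-\delta h)\,dh
\]
is a convolution with an even kernel, so it is symmetric and commutes with $D$.
For $j=1,2$ put
\[
r_{j,\e}(x)=\frac{u_\e(x)-A_{\e^j}u_\e(x)}{\e^j}
=\int_Y\int_0^1Du_\e(x-t\e^jh)\cdot h\,dt\,dh .
\]
Since $|h|\le\sqrt N$, Jensen's inequality gives
$\int_\Omega B(|r_{j,\e}|/\sqrt N)\le\int_\Omega B(|Du_\e|)$. By (ii) and
Proposition \ref{compact}, we may therefore assume that
$r_{j,\e}\rto r_j\in L^B(Q)$. For $\varphi\in\mathcal D(Q)$ we have
$\varphi^\e\in\mathcal D(\Omega)$, and integration by parts gives
\begin{equation}\label{parts}
-\int_\Omega r_{j,\e}\;\e^jD(\varphi^\e)
=\int_\Omega Du_\e\,\big(\varphi^\e-A_{\e^j}\varphi^\e\big).
\end{equation}

Take $j=2$. Then $\e^2D(\varphi^\e)=(D_z\varphi)^\e+O(\e)$ and, by periodicity,
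\[
A_{\e^2}\varphi^\e(x)
=\int_Y\varphi\Big(x-\e^2h,\frac x\e-\e h,\frac x{\e^2}-h\Big)dh
=(M_z\varphi)^\e(x)+O(\e).
\]
In the limit, \eqref{parts} becomes
$-\int_Qr_2D_z\varphi=\int_Qw(\varphi-M_z\varphi)=\int_Q(w-M_zw)\varphi$. That is,
\begin{equation}\label{z}
D_zr_2=w-M_zw .
\end{equation}
Take $j=1$ and $\varphi$ independent of $z$. Then
$\e D(\varphi^\e)=(D_y\varphi)^\e+O(\e)$ and $A_\e\varphi^\e=M_y\varphi+O(\e)$.
In the limit $-\int_Qr_1D_y\varphi=\int_Qw(\varphi-M_y\varphi)$. That is,
\begin{equation}\label{y}
D_yM_zr_1=M_zw-M_yM_zw .
\end{equation}
Finally, testing $Du_\e$ with functions of $x$ alone gives $Du_0=M_yM_zw$.

Put $u_1=M_zr_1-M_yM_zr_1$ and $u_2=r_2-M_zr_2$. Adding the last three
identities gives $\DD u=w$. We have $M_yu_1=0$ and $M_zu_2=0$. The functions
$u_1$, $u_2$, $D_yu_1$ and $D_zu_2$ lie in $L^B$, by \eqref{z}, \eqref{y} and
Jensen's inequality. By Fubini's theorem, almost all the slices $u_1(x,\cdot)$
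and $u_2(x,y,\cdot)$ lie in $W^1_\#L^B$, and their norms are integrable by (ii).
Thus $u\in\FF$.
\end{proof}

\section{Homogenization of convex energies with Orlicz growth}\label{hom}

We now assume $(H_1)$--$(H_4)$. The functionals $F_\e$ and $F$ are convex, and
they are bounded on bounded sets by $(H_4)$ and (ii). Hence they are continuous.
Moreover $F_\e$ is coercive and strictly convex on the reflexive space
$W^1_0L^B(\Omega)$, so \eqref{P} has a unique solution $u_\e$.

By periodicity, $M_yM_z\DD v=Dv_0$ and $M_z\DD v=Dv_0+D_yv_1$ for $v\in\FF$. So
$\DD v$ determines $Dv_0$, $D_yv_1$ and $D_zv_2$, and hence $v$. By $(H_2)$, $F$
is therefore strictly convex and has at most one minimizer.

\begin{proposition}\label{upper}
For every $v\in\FF$ we have $\limsup_{\e\to0}F_\e(u_\e)\le F(v)$.
\end{proposition}

\begin{proof}
Suppose first that $v_0,v_1,v_2$ are smooth and vanish for $x$ outside a compact
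subset of $\Omega$. Then $\phi_\e=v_0+\e v_1^\e+\e^2v_2^\e$ belongs to
$\mathcal D(\Omega)$, and $D\phi_\e=(\DD v)^\e+O(\e)$. By \eqref{lip} and Lemma
\ref{mean}, applied to $g=f(y,z,\DD v(x,y,z))$,
\[
F_\e(u_\e)\le F_\e(\phi_\e)=\int_\Omega g^\e+O(\e)\longrightarrow F(v).
\]
Since $F$ is continuous, it remains to see that such triples are dense in $\FF$.
For $v_0$ this is the definition of $W_0^1L^B(\Omega)$. Multiply $v_1$ and $v_2$
by the indicator function, in $x$, of a large compact subset of $\Omega$, and
then mollify in all variables. Both operations preserve the zero means and
commute with $D_y$ and $D_z$. So, by (iii), they approximate $D_yv_1$ and
$D_zv_2$ in $L^B$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By $(H_4)$,
\[
c_1\int_\Omega B(|Du_\e|)\le F_\e(u_\e)\le F_\e(0)\le c_2|\Omega|,
\]
so $(u_\e)$ is bounded in $W_0^1L^B(\Omega)$. Take any sequence $\e\to0$. By
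reflexivity and Propositions \ref{compact} and \ref{grad}, it has a subsequence
along which (a) and (b) hold for some $u\in\FF$, with
$F(u)\le\lim F_\e(u_\e)$. Proposition \ref{upper} then gives
\[
F(u)\le\lim F_\e(u_\e)\le F(v)\qquad\text{for every }v\in\FF .
\]
Thus $u$ minimizes $F$. As $F$ has at most one minimizer, $u$ does not depend on
the sequence or the subsequence. Hence (a) and (b) hold for the whole family,
and also $F_\e(u_\e)\to F(u)$. \qed

\begin{remark}
Problem \eqref{P} has zero boundary values and no load. Jensen's inequality in
$x$ and uniqueness therefore show that $u_0=0$ and that $u_1,u_2$ do not depend
on $x$. The proof makes no use of this. It applies equally if, for some
$\sigma\in L^{\widetilde B}(\Omega)^{nN}$, we subtract
$\int_\Omega\sigma\cdot Dv$ from $F_\e(v)$ and $\int_\Omega\sigma\cdot Dv_0$
from $F(v)$. Indeed, this term is weakly continuous, and coercivity is preserved
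because
$|\sigma\cdot\lambda|\le\frac{c_1}2\big(B(|\lambda|)+\widetilde B(2|\sigma|/c_1)\big)$.
\end{remark}

\end{document}
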